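\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Convergence Proof for Decentralized Fictitious Play in
Near-Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ayd{\i}n, Arefizadeh and Eksin proved that under decentralized fictitious
play (DFP) on a time-varying network, the empirical frequencies of a
near-potential game eventually have at least the potential of the worst
approximate Nash equilibrium. We give a short, self-contained proof of this
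theorem. The estimation error is bounded by following its largest value
backward along one path of the network. The empirical frequencies are then
evaluated at real times, where the product rule gives the change in potential
exactly, and the theorem follows from one integration. The proof allows
arbitrary initial estimates and gives an explicit time after which the
conclusion holds.
\end{abstract}

\section{Introduction}

In a potential game, a single function records what each agent gains by
changing its own action \cite{MSpot}. Fictitious play (FP), in which agents
best respond to the empirical frequencies of one another's past actions,
approaches the Nash equilibria of such a game \cite{MSfp}. In a near-potential
game, the function records these gains only up to an error $\delta$. Candogan,
Ozdaglar and Parrilo \cite{COP} showed that FP with $N$ agents then approaches
the set of strategies whose potential is at least that of the worst
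$N\delta$-equilibrium.

FP requires every agent to observe all the others. In decentralized fictitious
play (DFP), agents instead respond to estimates that they average with their
neighbors \cite{SKX,ER,AE}. Ayd{\i}n, Arefizadeh and Eksin
\cite[Theorem 1]{AAE} extended the guarantee of \cite{COP} to DFP on
time-varying networks. Their proof has three parts. An $O(\log t/t)$ bound on
the estimation error, based on properties of row-stochastic matrices, is
imported from \cite{AE}. A Taylor expansion and a perturbation lemma for
approximate equilibria then bound the change in potential over one round.
Finally, one approximate equilibrium set is shown to be visited infinitely
often, and a level set defined by a second, larger one is shown to be
invariant. The second set and an accompanying case distinction are there to
absorb steps that jump out of the first.

We keep the plan of bounding the estimation error and then following the
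potential, and replace each of the three parts. We multiply the estimation
error by time and bound its maximum directly, with no matrix products or
consensus theorem (Lemma~\ref{lem:track}). We write the empirical frequency as
an integral, which makes sense at every real time, so that the product rule
replaces the Taylor expansion (Lemma~\ref{lem:rate}). The resulting path has
no jumps. Hence the recurrence and invariance steps, the second equilibrium
set and the perturbation lemma are not needed, and one integration proves the
theorem (Theorem~\ref{thm:main}). The limiting statement of \cite{AAE} follows
by taking a subsequence (Corollary~\ref{cor:limit}). No outside result is used
beyond elementary analysis.

The ingredients are classical. The comparison of the increase in potential
with the agents' regrets comes from \cite{MSfp}, and its version with a loss
of $N\delta$ from \cite{COP}. Continuous-time FP is studied in \cite{Harris}
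for potential games and in \cite{COPgeo} for near-potential games.
Interpolating discrete FP is also standard \cite{BHS,HS,VZ}. In \cite{VZ}, and
in \cite{SKXL} for distributed FP, it serves to apply the limit set theory of
perturbed differential inclusions \cite{BHS}, which we do not need.
Lemma~\ref{lem:track} is a deterministic form of the usual bound on the mean
absorption time of a Markov chain, and the path it uses is familiar from
\cite{NO}. Our contribution is the short proof of the theorem of \cite{AAE}
that these ideas give when combined.

\section{Near-Potential Games}

A game $\Gamma$ has agents $\cN=\{1,\dots,N\}$, a finite action set $\cA$, and
utilities $u_i:\cA^N\to\mathbb{R}$. As in \cite{AAE}, the action set is common
to all agents only to lighten the notation.

\begin{definition}[Near-Potential Games]\label{def:near}
Let $\delta\ge0$. The game $\Gamma$ is $\delta$-near-potential with potential
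$u:\cA^N\to\mathbb{R}$ if
\begin{equation}\label{eq:mpd}
\big|[u_i(a_i',a_{-i})-u_i(a)]-[u(a_i',a_{-i})-u(a)]\big|\le\delta
\end{equation}
for all $i\in\cN$, $a\in\cA^N$ and $a_i'\in\cA$.
\end{definition}

In the terminology of \cite{COP,AAE}, this says that $u$ is the potential
function of a potential game whose maximum pairwise difference from $\Gamma$
is at most $\delta$. We fix such $\Gamma$, $u$ and $\delta$ throughout.

Let $\Delta\cA$ be the set of distributions on $\cA$, with the $\ell_1$ norm
$\|\cdot\|$, and let $\Delta\cA^N:=(\Delta\cA)^N$. We extend $u_i$ and $u$ to
$\Delta\cA^N$ by taking expectations over independent actions. The extensions
are linear in each agent's strategy. Set
\[
U:=\max_{i,a}|u_i(a)|,\qquad V:=\max_a u(a)-\min_a u(a).
\]
Both are finite, so the boundedness of $u$ in \cite[Assumption 4]{AAE} is
automatic.

For $p\in\Delta\cA$ and $\sigma\in\Delta\cA^N$, averaging \eqref{eq:mpd} over
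$a_i'\sim p$ and $a\sim\sigma$ gives
\begin{equation}\label{eq:near}
u(p,\sigma_{-i})-u(\sigma)\ge u_i(p,\sigma_{-i})-u_i(\sigma)-\delta.
\end{equation}
Changing one agent's strategy at a time gives
\begin{equation}\label{eq:lip}
|u_i(\sigma)-u_i(\sigma')|\le U\sum_{j\in\cN}\|\sigma_j-\sigma_j'\|.
\end{equation}

\section{Decentralized Fictitious Play}

Play proceeds in rounds $n=1,2,\dots$. In round $n$ the network is
$(\cN,\cE_n)$, and agent $i$ hears from its neighbors
$\cN_{i,n}:=\{l:(i,l)\in\cE_n\}$. It holds an estimate
$\upsilon^i_{j,n}\in\Delta\cA$ of the empirical frequency $f_{j,n}$ of each
agent $j$. The initial values $\upsilon^i_{j,0}\in\Delta\cA$ are arbitrary. In
each round, agent $i$ averages estimates, best responds, and records its own
frequency:
\begin{align}
\upsilon^i_{j,n}&=\sum_{l\in\cN}w^i_{jl,n}\,\upsilon^l_{j,n-1}
  \qquad(j\ne i),\label{eq:avg}\\
\sigma_{i,n}&\in\argmax_{p\in\Delta\cA}\,u_i(p,\upsilon^i_{-i,n}),
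  \label{eq:br}\\
\upsilon^i_{i,n}&=f_{i,n}:=\frac1n\sum_{k=1}^n\sigma_{i,k}.\label{eq:freq}
\end{align}
Ties in \eqref{eq:br} are broken arbitrarily. The order of these operations
within a round does not matter (Remark~\ref{rem:timing}).

\section{Convergence of DFP in Near-Potential Games}

\subsection{Preliminaries}

The regret of agent $i$ at $\sigma\in\Delta\cA^N$ is
\[
r_i(\sigma):=\max_{p\in\Delta\cA}u_i(p,\sigma_{-i})-u_i(\sigma).
\]
It is nonnegative and continuous in $\sigma$.

\begin{definition}[Approximate Nash Equilibria]
For $\alpha\ge0$, the set of $\alpha$-Nash equilibria of $\Gamma$ is
\[
\Delta_\alpha:=\{\sigma\in\Delta\cA^N: r_i(\sigma)\le\alpha
\text{ for all } i\in\cN\}.
\]
\end{definition}

This set is compact. For $\alpha\ge\delta$ it contains every maximizer of $u$,
by \eqref{eq:near}, so we may define
\[
C_\alpha:=\Big\{\sigma\in\Delta\cA^N:
u(\sigma)\ge\min_{y\in\Delta_\alpha}u(y)\Big\}.
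\]

We extend the empirical frequencies to real times $t>0$ by
\begin{equation}\label{eq:real}
\sigma_{i,t}:=\sigma_{i,\lceil t\rceil},\qquad
f_{i,t}:=\frac1t\int_0^t\sigma_{i,s}\,ds .
\end{equation}
This agrees with \eqref{eq:freq} at integer times and does not alter the
algorithm. The path $f_t=(f_{i,t})_{i\in\cN}$ stays in $\Delta\cA^N$, is
continuous and piecewise smooth, and satisfies
\begin{equation}\label{eq:ode}
t\,\frac{d}{dt}f_{i,t}=\sigma_{i,t}-f_{i,t}\qquad(t\notin\mathbb{N}).
\end{equation}

We measure the error of an estimate $p\in\Delta\cA$ of agent $j$'s frequency
at time $t\ge0$ by
\[
e_j(p,t):=\Big\|\int_0^t(p-\sigma_{j,s})\,ds\Big\|,
\]
which equals $t\|p-f_{j,t}\|$ for $t>0$. This function is convex in $p$. It is
$2$-Lipschitz in $t$, because the integrand has norm at most $2$.

\subsection{Convergence}

The assumptions on the network are those of \cite{AAE}. Edges may be directed.

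\begin{assumption}\label{as:conn}
Let $\cE_\infty$ be the set of edges that lie in $\cE_n$ for infinitely many
$n$. Then $\cE_\infty$ contains a path from any agent to any other.
\end{assumption}

\begin{assumption}\label{as:interval}
For some integer $T_B\ge1$, each edge of $\cE_\infty$ is present at least once
in any $T_B$ consecutive rounds.
\end{assumption}

\begin{assumption}\label{as:weights}
There is $\eta\in(0,1)$ such that, for all $n$ and $j\ne i$, the weight
$w^i_{jl,n}$ is at least $\eta$ if $l\in\cN_{i,n}\cup\{i\}$ and is zero
otherwise. Moreover, $\sum_l w^i_{jl,n}=1$.
\end{assumption}

For $j=i$, the condition $w^i_{ii,n}=1$ of \cite{AAE} is expressed by
\eqref{eq:freq}. Define
\[
D:=(N-1)T_B,\quad M:=2D\eta^{-D},\quad c:=2N^2U(M+2).
\]
We first show that the estimates of round $n$ are within $M/n$ of the true
frequencies, whatever actions are played.

\begin{lemma}\label{lem:track}
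Under Assumptions \ref{as:conn}--\ref{as:weights},
$e_j(\upsilon^i_{j,n},n)\le M$ for all $i,j\in\cN$ and all integers $n\ge0$.
\end{lemma}

\begin{proof}
Fix $j$ and write $x^i_n:=e_j(\upsilon^i_{j,n},n)$. If $i=j$ or $n=0$, then
$x^i_n=0$. Otherwise, \eqref{eq:avg} and the convexity and Lipschitz
properties of $e_j$ give
\begin{equation}\label{eq:rec}
x^i_n\le 2+\sum_{l\in\cN}w^i_{jl,n}\,x^l_{n-1}.
\end{equation}
Fix a horizon $H$, and let $X$ be the maximum of $x^i_n$ over $i\in\cN$ and
$0\le n\le H$. The gaps $g^i_n:=X-x^i_n$ are nonnegative in this range, and
\eqref{eq:rec} reads $\sum_l w^i_{jl,n}g^l_{n-1}\le g^i_n+2$. Keeping one term
of the sum, we get, for $i\ne j$ and $1\le n\le H$,
\begin{equation}\label{eq:gap}
g^l_{n-1}\le(g^i_n+2)/\eta\qquad\text{for } l\in\cN_{i,n}\cup\{i\}.
\end{equation}

Start at a pair $(i,n)$ with gap $0$, and choose a path in $\cE_\infty$ from
$i$ to $j$ with at most $N-1$ edges. Go back in time one round per step,
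crossing the next edge of the path if it is present in the current round and
staying at the same agent otherwise. Stop on reaching agent $j$ or round $0$,
where the gap is $X$. By Assumption~\ref{as:interval}, this takes $k\le D$
steps. Inequality \eqref{eq:gap} applies to each step, so
\[
X\le 2(\eta^{-1}+\dots+\eta^{-k})\le M.
\]
Since $H$ was arbitrary, the lemma follows.
\end{proof}

Next we differentiate the potential along the path \eqref{eq:real}.

\begin{lemma}\label{lem:rate}
Under Assumptions \ref{as:conn}--\ref{as:weights}, for every non-integer
$t>1$,
\begin{equation}\label{eq:rate}
t\,\frac{d}{dt}u(f_t)\ge\sum_{i\in\cN}r_i(f_t)-N\delta-\frac ct .
\end{equation}
\end{lemma}

\begin{proof}
Since $u$ is linear in each agent's strategy, the product rule,
\eqref{eq:ode} and \eqref{eq:near} give
\begin{align}
t\,\frac{d}{dt}u(f_t)
&=\sum_{i\in\cN}\big[u(\sigma_{i,t},f_{-i,t})-u(f_t)\big]\notag\\
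&\ge\sum_{i\in\cN}\big[u_i(\sigma_{i,t},f_{-i,t})-u_i(f_t)\big]-N\delta.
\label{eq:product}
\end{align}
Let $n=\lceil t\rceil$. As $|n-t|\le1$, Lemma~\ref{lem:track} and the
Lipschitz property of $e_j$ give $\|\upsilon^i_{j,n}-f_{j,t}\|\le(M+2)/t$. By
\eqref{eq:lip}, the functions $u_i(\cdot,\upsilon^i_{-i,n})$ and
$u_i(\cdot,f_{-i,t})$ therefore differ by at most $c/(2Nt)$. The strategy
$\sigma_{i,t}$ maximizes the first, so it comes within $c/(Nt)$ of the maximum
of the second. Hence the $i$th bracket in \eqref{eq:product} is at least
$r_i(f_t)-c/(Nt)$.
\end{proof}

At large times, the potential thus rises whenever it is below the level that
defines $C_{N\delta+\epsilon}$. Being continuous, it cannot cross that level
downward. This gives \cite[Theorem 1]{AAE}, for every $\delta\ge0$ that
satisfies \eqref{eq:mpd} and with an explicit time.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be $\delta$-near-potential with potential $u$, and let
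Assumptions \ref{as:conn}--\ref{as:weights} hold. For every $\epsilon>0$, the
empirical frequencies of DFP satisfy
\[
f_t\in C_{N\delta+\epsilon}\quad\text{for all }
t>T_\epsilon:=\Big(1+\frac{2c}{\epsilon}\Big)e^{2V/\epsilon}.
\]
\end{theorem}

\begin{proof}
Let $m:=\min_{y\in\Delta_{N\delta+\epsilon}}u(y)$ and $T:=1+2c/\epsilon$.
Suppose that $t>T$ and $u(f_t)<m$. We show that $t\le T_\epsilon$.

Let $s$ be the smallest number in $[T,t]$ such that $u(f_\tau)<m$ for all
$\tau\in(s,t]$. For these $\tau$ we have
$f_\tau\notin\Delta_{N\delta+\epsilon}$, so
$\sum_i r_i(f_\tau)>N\delta+\epsilon$. We also have $c/\tau\le\epsilon/2$. By
Lemma~\ref{lem:rate}, $\frac{d}{d\tau}u(f_\tau)\ge\epsilon/(2\tau)$ at every
non-integer $\tau\in(s,t]$. Integrating,
\begin{equation}\label{eq:log}
u(f_t)-u(f_s)\ge\frac{\epsilon}{2}\log\frac ts .
\end{equation}
In particular $u(f_s)<m$, so continuity and the minimality of $s$ force $s=T$.
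The left side of \eqref{eq:log} is at most $V$, and therefore
$t\le Te^{2V/\epsilon}=T_\epsilon$.
\end{proof}

Letting $\epsilon$ tend to zero recovers \cite[Corollary 1]{AAE}.

\begin{corollary}\label{cor:limit}
Under the hypotheses of Theorem~\ref{thm:main}, the distance from $f_t$ to
$C_{N\delta}$ tends to zero as $t\to\infty$.
\end{corollary}

\begin{proof}
By compactness, it suffices to show that every limit point $z$ of $f_t$ as
$t\to\infty$ lies in $C_{N\delta}$. For $q=1,2,\dots$, let $y_q$ minimize $u$
on $\Delta_{N\delta+1/q}$. Theorem~\ref{thm:main} gives $u(z)\ge u(y_q)$. A
subsequence of $(y_q)$ converges to some $y$. By continuity of the regrets and
of $u$, we have $y\in\Delta_{N\delta}$ and $u(z)\ge u(y)$.
\end{proof}

\begin{remark}\label{rem:timing}
The averaging rule in \cite{AAE} carries the same time index on both sides,
and \eqref{eq:avg}--\eqref{eq:freq} follow the order of steps in its
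Algorithm~1. The other natural readings are covered with the same constants. If
agents respond to $\upsilon^i_{-i,n-1}$ in round $n$, take
$n=\lceil t\rceil-1$ in the proof of Lemma~\ref{lem:rate}. If, in addition,
averaging takes place after play, then agent $j$ contributes $f_{j,n}$ to
\eqref{eq:avg} in place of $f_{j,n-1}$. Inequality \eqref{eq:rec} still holds,
because $e_j(f_{j,n},n)=0$.
\end{remark}

\section{Conclusion}

We derived the convergence theorem for DFP in near-potential games from a
maximum argument on the network, the product rule, and one integration. The
proof bounds the estimation error in round $n$ by $M/n$ from any initial
estimates, whereas \cite{AAE} uses an $O(\log n/n)$ bound stated for matching
initial estimates. It also gives a time $T_\epsilon$ that is uniform over
initial estimates, tie-breaking rules, and all networks and weights with given
$T_B$ and $\eta$.

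\end{document}
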